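\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Res}{Res}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Critical exponents of beta prime kernels\\ on unit-determinant matrices of odd size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a symmetric cone, the beta prime kernel is positive-definite exactly when its exponent belongs to the Wallach set, whose continuous part is a half-line $[s_0,\infty)$. We study the restriction $\det(x+y)^{-s}$ of this kernel to matrices of unit determinant. For complex and quaternion matrices of odd size $r\to\infty$, we prove that the half-line of positive-definite kernels begins at
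$$
s_0-\frac12-\frac{\pi^2}{48\,r}+o\!\left(\frac1r\right),
$$
and that the same expansion holds for $C_0$-universal kernels. The lower bound comes from an explicit configuration of spectral parameters. The matching upper bound comes from a formula which expresses the spectral density through a log-concave probability law. For $3\times3$ complex, quaternion and octonion matrices, we obtain an exact answer: the kernel is positive-definite if and only if $s=0$ or $s\geq s_0/2$, and $C_0$-universal if and only if $s>s_0/2$.
\end{abstract}

\section{Introduction}

Kernel methods require a positive-definite kernel, and they can learn arbitrary functions only if this kernel is universal. Let $\K$ be a real, bounded, continuous, positive-definite kernel on a locally compact space $X$, vanishing at infinity in each variable. It is called $C_0$-universal if its reproducing-kernel Hilbert space is uniformly dense in $C_0(X)$. By~\cite{sfl}, this is equivalent to
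\begin{equation}\label{eq:ispd}
\int_X\int_X\K(x,y)\,\mu(dx)\mu(dy)>0\qquad\text{for every non-zero finite signed measure $\mu$.}
\end{equation}

Said, Da Costa, Steinert and Mostajeran~\cite{said} showed that, on a symmetric space of non-compact type, a non-zero invariant kernel of this kind is universal whenever it is integrable. One of their closed-form examples is the beta prime kernel of a symmetric cone. For Lorentz cones, they also restrict it to the hyperboloid of points with unit determinant. The present work makes the same restriction for cones of matrices, and asks how far the exponent of the kernel can then be lowered.

Let $\Omega$ be the cone of $r\times r$ positive-definite matrices, $r\geq3$, over the complex numbers ($\beta=2$), the quaternions ($\beta=4$), or the octonions ($\beta=8$ and $r=3$). Denote its determinant by $\Delta$. The set $X=\{x\in\Omega:\Delta(x)=1\}$ is a symmetric space of non-compact type, on which the beta prime kernel becomes
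\begin{equation}\label{eq:kernel}
\K_s(x,y)=\Delta(x+y)^{-s}.
\end{equation}
Put $d=\beta/2$ and $s_0=d(r-1)$. The parameter $\alpha$ of~\cite{said} is $s/2$, so the range of exponents considered there is $s>2s_0$.

On the whole cone, the question has a classical answer, due to Berezin, Gindikin, Rossi--Vergne and Wallach. The kernel $\Delta(z+\bar w)^{-s}$ is positive-definite on $\Omega$, or equivalently on the complex tube over $\Omega$, if and only if $s$ belongs to the Wallach set
\begin{equation}\label{eq:wallach}
\mathcal W_r=\{0,d,\ldots,(r-2)d\}\cup[(r-1)d,\infty)
\end{equation}
(see~\cite{fk}, Chapters VII and XIII, and~\cite{sra} for its use in machine learning). The spectral decomposition on the cone is also known, both for $s>s_0$~\cite{fp,steinert} and at the discrete Wallach points~\cite{ms}. Restricting to an open subset of the cone does not produce new exponents (a recent proof for real matrices is in~\cite{lejan}). Restricting to the hypersurface $X$ does. Define the critical exponent
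$$
s_*=\inf\{s:\ \K_{s'}\text{ is positive-definite on $X$ for all }s'\geq s\}.
$$

Section \ref{sec:spectral} gives the spectral decomposition of $\K_s$ on $X$ for $s$ in the last gap $(s_0-d,s_0)$ of the Wallach set. It consists of a principal series part, whose density is a Barnes integral, and finitely many complementary series parts. The method is analytic continuation of a Plancherel formula, as developed by Neretin~\cite{neretin} for Berezin kernels. In his work the densities are products of Gamma functions. Here, the main difficulty is to find the sign of the Barnes integral.

Section \ref{sec:odd} contains the main result, Theorem \ref{th:odd}. For complex and quaternion matrices,
\begin{equation}\label{eq:main}
s_*=s_0-\frac12-\frac{\pi^2}{48\,r}+o\!\left(\frac1r\right)\qquad\text{as $r\to\infty$ through odd values,}
\end{equation}
and the threshold for $C_0$-universality has the same expansion. The first step is to turn the Barnes integral into a finite sum, by applying Poisson summation to Cauchy's beta integral. This is a classical device for bilateral hypergeometric series, such as Dougall's sum. The terms are values of the density of a sum of $r$ independent angles, and the term $\pi^2/(48r)$ arises from a sharp lower bound on a variance. This term is an effect of parity: the same formulas give $s_*=s_0-1/2$ for even $r$.

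Section \ref{sec:three} treats $r=3$, including the exceptional space $E_{6(-26)}/F_4$. Theorem \ref{th:three} determines all positive-definite and all universal kernels (\ref{eq:kernel}). The entire gap is filled in this case, so that $s_*=s_0/2$, a quarter of the integrability threshold. Section \ref{sec:examples} lists some examples and the cases which remain open.

\section{Spectral decomposition}\label{sec:spectral}

\subsection{Statement of the main result}

Write $X=G/K$, where $G$ is the identity component of the group of linear maps preserving $\Omega$ and $\Delta$, and $K$ is the stabiliser of the identity matrix $e$. For $\lambda\in\C^r$, the spherical function $\varphi_\lambda$ is the $K$-average of the power function $\Delta_{\ii\lambda+\rho}$ of~\cite{fk}, where $\rho_j=\frac d2(2j-r-1)$. For fixed $x\in X$, the function $\varphi_\lambda(x)$ is entire and symmetric in $\lambda$, bounded when $\operatorname{Im}\lambda$ is bounded, and unchanged when the same number is added to every $\lambda_j$. Put
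$$
\omega(u)=\prod_{l=0}^{d-1}(u^2+l^2),\qquad \varpi(\lambda)=\prod_{j<k}\omega(\lambda_j-\lambda_k).
$$
The space $\mathfrak a^*=\R^r/\R(1,\ldots,1)$ carries the measure $\sigma(d\lambda)=(2\pi)^{1-r}\varpi(\lambda)d\lambda$, where $d\lambda$ is Lebesgue measure on any one of the hyperplanes $\lambda_j=0$. The following notation is used throughout:
$$
b=s-s_0,\qquad a=b/2,\qquad g(u)=\Gamma(a+\ii u)\Gamma(a-\ii u).
$$
Four known facts will be needed.
\begin{itemize}
\item[(A)] For large real $s$ and $x\in X$,
\begin{equation}\label{eq:inversion}
\K_s(x,e)=c_s\,(2\pi)^{-r}\int_{\R^r}\varphi_\lambda(x)\,\varpi(\lambda)\prod_{j=1}^rg(\lambda_j)\,d\lambda,
\end{equation}
where $c_s$ is a positive constant divided by $\prod_{j=1}^{r-1}\Gamma(b+jd)$. This is spherical inversion on $\Omega$ (\cite{fk}, Chapter XIV), applied to the transform of the beta prime kernel~\cite{fp,steinert}. Note that $c_s>0$ for $b>-d$.
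\item[(B)] The function $\varphi_\lambda$ is positive-definite if $\lambda$ is real, or if $\lambda=(-\ii v,\ii v,u)$ with $-d\leq2v\leq d$ and $u\in\R^{r-2}$. The second case is obtained by unitary parabolic induction~\cite{knapp} from the spherical complementary series of $SO_0(\beta+1,1)$~\cite{kostant}.
\item[(C)] A continuous $K$-invariant positive-definite function is the integral of the positive-definite spherical functions against a finite positive measure, and no other finite complex measure represents it. This is the Bochner--Godement theorem (\cite{wolf}, Chapter 9).
\item[(D)] Let $\mu$ be a non-zero finite signed measure on $X$, and let $\mathcal E_\mu(\lambda)$ be the left-hand side of (\ref{eq:ispd}) for the invariant kernel defined by $\varphi_\lambda$. On $\mathfrak a^*$, the function $\mathcal E_\mu$ is continuous, non-negative and not identically zero (\cite{said}, Proposition 4.2).
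\end{itemize}

For $\lambda\in\R^r$ and $b>0$, define
\begin{equation}\label{eq:Phi}
\Phi_b(\lambda)=\frac1{2\pi\Gamma(b)}\int_\R w(t)\,dt,\qquad w(t)=\prod_{j=1}^rg(t-\lambda_j).
\end{equation}
This function does not depend on $\beta$. It is continued meromorphically in $b$ by replacing $\R$ with a Barnes contour, which passes below the poles $\lambda_j+\ii(a+m)$ and above the poles $\lambda_j-\ii(a+m)$, where $m=0,1,\ldots$ Put $\kappa_m=(-1)^m\Gamma(b+m)/m!$. If $b<0$ is not an integer and the $\lambda_j$ are distinct, moving the contour back to $\R$ gives
\begin{equation}\label{eq:Phicont}
\Gamma(b)\Phi_b(\lambda)=\frac1{2\pi}\int_\R w(t)\,dt+\sum_{j=1}^r\ \sum_{0\leq m<-a}\ \sum_\pm\kappa_m\prod_{k\neq j}g\big(\lambda_k-\lambda_j\pm\ii(a+m)\big).
\end{equation}

\begin{theorem}\label{th:spectral}
Let $b>-d$ and $b\notin\{0,-1,-2,\ldots\}$. For $u\in\R^{r-2}$, put $\lambda^n(u)=\big(-\ii\frac{b+n}2,\ii\frac{b+n}2,u\big)$. Then
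\begin{equation}\label{eq:spectral}
c_s^{-1}\K_s(x,e)=\int_{\mathfrak a^*}\Phi_b(\lambda)\varphi_\lambda(x)\,\sigma(d\lambda)+\sum_{0\leq n<-b}\int_{\R^{r-2}}D_n(u)\,\varphi_{\lambda^n(u)}(x)\,du,
\end{equation}
where all the densities are integrable, and
\begin{equation}\label{eq:Dn}
D_n(u)=\frac{r(r-1)}{(2\pi)^{r-2}}\,\frac{\varpi(\lambda^n(u))}{\Gamma(b)}\sum_{m+m'=n}\kappa_m\kappa_{m'}\prod_{j=1}^{r-2}g\Big(u_j+\ii\,\frac{m'-m}2\Big).
\end{equation}
\end{theorem}

Positive-definiteness and universality are now reduced to questions about signs.

\begin{proposition}\label{prop:criterion}
Let $b>-d$.
\begin{itemize}
\item[(a)] If $b$ is not an integer and $\K_s$ is positive-definite, then $\Phi_b\geq0$.
\item[(b)] Assume that the densities in (\ref{eq:spectral}) are non-negative for every non-integer parameter $b'\geq b$, and that $0<\Phi_b<\infty$ almost everywhere. Then $\K_s$ is positive-definite and $C_0$-universal.
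\end{itemize}
\end{proposition}

Three elementary observations will help to apply this proposition. First, for non-integer $b\in(-d,-n)$, the numbers $\Gamma(b)$ and $(-1)^n\omega(\ii(b+n))$ both have the sign $(-1)^{\lceil-b\rceil}$. The other factors of $\varpi(\lambda^n(u))$ are non-negative or come in conjugate pairs. Therefore
\begin{equation}\label{eq:sign}
(-1)^n\,\varpi(\lambda^n(u))/\Gamma(b)\geq0,\qquad\text{and in particular } D_0\geq0.
\end{equation}
Second, $g(u)/(2\pi\Gamma(b))$ is the Poisson kernel $a/(\pi(a^2+u^2))$ multiplied by $|\Gamma(1+a+\ii u)|^2/\Gamma(1+b)$. Letting $b\downarrow0$ gives, for distinct $\lambda_j$,
\begin{equation}\label{eq:Phi0}
\Phi_0(\lambda)=\sum_j\prod_{k\neq j}|\Gamma(\ii\lambda_k-\ii\lambda_j)|^2>0.
\end{equation}
Third, for a polynomial $f(z)$, let $\langle f\rangle_b$ be the expression (\ref{eq:Phi}) with $w(t)f(\ii t)$ in place of $w(t)$, and let $p(z)=\prod_j(z-\ii\lambda_j)$. For $b>0$, shifting the contour of $\langle\cdot\rangle_{b+1}$ by $\pm\ii/2$ and using $\Gamma(z+1)=z\Gamma(z)$ yields
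\begin{equation}\label{eq:contiguous}
\langle p(z+a)f(z)\rangle_b=b\,\langle f(z-\tfrac12)\rangle_{b+1},\qquad
\langle p(z-a)f(z)\rangle_b=(-1)^rb\,\langle f(z+\tfrac12)\rangle_{b+1}.
\end{equation}

\subsection{Proof of the main result}

Fix $x$ and put $F(\lambda)=\varphi_\lambda(x)\varpi(\lambda)$. This function is entire, symmetric, invariant under simultaneous translation of its arguments, and of polynomial growth in horizontal strips. Since $g$ decays exponentially in these strips, contours can be shifted.

For $b>0$, formula (\ref{eq:inversion}) holds by analyticity, and integration along $(1,\ldots,1)$ gives (\ref{eq:spectral}). For $b<0$, it holds with a Barnes contour in each variable. Integration against $g/(2\pi)$ along this contour is the functional $L_0+L_++L_-$, where
$$
L_0f=\frac1{2\pi}\int_\R g(u)f(u)\,du,\qquad L_\pm f=\sum_{0\leq m<-a}\kappa_m\,f\big(\pm\ii(a+m)\big).
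$$
The factor $\varpi$ vanishes when two arguments differ by $\ii l$, for an integer $l$ with $|l|<d$. Hence a term containing $L_+$ twice, or $L_-$ twice, is zero. It follows that
\begin{equation}\label{eq:tensor}
c_s^{-1}\K_s(x,e)=\Big(L_0^{\otimes r}+r\,(L_++L_-)\otimes L_0^{\otimes(r-1)}+r(r-1)\,L_-\otimes L_+\otimes L_0^{\otimes(r-2)}\Big)F.
\end{equation}

For $m+m'<-b$, let $T_{mm'}$ be $\kappa_m\kappa_{m'}$ times the result of applying $L_0^{\otimes(r-2)}$ to $F$, with $\lambda_1=-\ii(a+m)$ and $\lambda_2=\ii(a+m')$. In each remaining variable, the zeros of $\varpi$ cancel all poles of $g$ in the strip
$$
-(a+d+m)<\operatorname{Im}\lambda_j<a+d+m'.
$$
Thus any horizontal lines in this strip can be used to compute $T_{mm'}$. These include the lines at heights $0$, $-(a+m)$, $a+m'$ and $(m'-m)/2$. The last part of (\ref{eq:tensor}) is the sum of $r(r-1)T_{mm'}$ over $m,m'<-a$.

Now take a term from the middle part of (\ref{eq:tensor}), with $\lambda_1=-\ii(a+m)$. Move the other variables, one at a time, up to the height $-(a+m)$. The poles of the form $-\ii(a+l)$ met on the way, or on the final line, are cancelled by $\varpi$. The poles $\ii(a+m')$ are crossed exactly when $m'>-a$ and $m+m'<-b$. Each of them contributes $T_{mm'}$, once for each of the $r-1$ variables. In the same way, the terms with $\lambda_1=\ii(a+m')$ produce the $T_{mm'}$ with $m>-a$.

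Altogether, each $T_{mm'}$ with $m+m'<-b$ appears with coefficient $r(r-1)$. Compute it at height $(m'-m)/2$ and subtract $\ii(m'-m)/2$ from all the arguments of $F$. This gives (\ref{eq:Dn}). In the remaining integrals, all arguments of $F$ have the same imaginary part, which can also be subtracted. By (\ref{eq:Phicont}), these integrals add up to the first term of (\ref{eq:spectral}), multiplied by $\Gamma(b)$.

It remains to account for the normalisation. The constant in the inversion formula on the cone contains the full product $\prod_{j=0}^{r-1}\Gamma(b+jd)$ in its denominator, whereas $c_s$ omits the factor $j=0$. Accordingly, the right-hand sides of (\ref{eq:inversion}) and (\ref{eq:tensor}) are to be read with the additional factor $1/\Gamma(b)$. This is the factor displayed in (\ref{eq:Phi}) and (\ref{eq:Dn}), so (\ref{eq:spectral}) follows. All the densities are locally bounded after multiplication by $\varpi$ and decay exponentially, so they are integrable.

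\subsubsection{Proof of Proposition \ref{prop:criterion}}

By (B), all spherical functions in (\ref{eq:spectral}) are positive-definite. The points $\lambda^n(u)$ do not belong to $\mathfrak a^*$, and $\Phi_b$ is continuous and symmetric. Part (a) therefore follows from (C).

For part (b), let $b'\geq b$ be a non-integer and $s'=s_0+b'$. By (\ref{eq:spectral}), the left-hand side of (\ref{eq:ispd}) for $\K_{s'}$ is at least $c_{s'}\int\Phi_{b'}\mathcal E_\mu\,d\sigma$. By Fatou's lemma, this remains true at $b'=b$, and the lower bound is then strictly positive by (D). Finally, $\K_s(x,e)=\prod_j(2\cosh(t_j/2))^{-s}$, where $e^{t_j}$ are the eigenvalues of $x$. This vanishes at infinity, since $s>0$.

\section{Matrices of odd size}\label{sec:odd}

\subsection{Statement of the main result}

\begin{theorem}\label{th:odd}
Let $\beta\in\{2,4\}$ and $0<c<\pi^2/48<c'$. For all sufficiently large odd $r$, the following hold on $X$.
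\begin{itemize}
\item[(a)] $\K_s$ is positive-definite and $C_0$-universal for every $s\geq s_0-\frac12-\frac cr$.
\item[(b)] $\K_s$ is not positive-definite for any $s$ with $s_0-1<s\leq s_0-\frac12-\frac{c'}r$.
\end{itemize}
In particular, (\ref{eq:main}) holds. Moreover, $s_0-1<s_*<s_0-\frac12$ for every odd $r\geq5$.
\end{theorem}

In the three lemmas below, $-1<b<0$. Integration along the Barnes contour then takes the form
\begin{equation}\label{eq:three}
\B[f]=\Big(\int_{\R+\ii/2}+\int_{\R-\ii/2}-\int_\R\Big)f(t)\,dt,\qquad \Phi_b(\lambda)=\frac{\B[w]}{2\pi\Gamma(b)}.
\end{equation}
Since $\Gamma(b)<0$, the numbers $\Phi_b(\lambda)$ and $\B[w]$ have opposite signs.

Let $\psi$ be the convolution of the $r$ functions $e^{-\lambda_j\phi}\cos^{|b|}(\phi/2)\,1_{|\phi|<\pi}$. It is continuous, positive on $(-r\pi,r\pi)$, and zero elsewhere. Put
$$
\gamma=-\cos\pi b,\qquad q_k(t)=\psi(2\pi k)\,e^{2\pi kt},\qquad R_\pm(t)=\prod_{j=1}^r\frac1{\cosh2\pi(t-\lambda_j)\pm\gamma}.
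$$

\begin{lemma}\label{lem:sum}
There is a constant $C_{b,r}>0$ such that, for all $\lambda\in\R^r$,
\begin{equation}\label{eq:sum}
\Phi_b(\lambda)=C_{b,r}\sum_{k\in\mathbb Z,\ |k|<r/2}\ \int_\R q_k(t)\big(R_+(t)-(-1)^{r+k}R_-(t)\big)\,dt.
\end{equation}
\end{lemma}

If $b\geq-\frac12$, then $R_+\geq R_-$ and every term is non-negative. If $b<-\frac12$, the terms alternate in sign. The next two lemmas determine when the negative terms can prevail.

\begin{lemma}\label{lem:negative}
\begin{itemize}
\item[(a)] If $\Phi_b$ takes a negative value on $\R^r$, it also takes one on $\R^{r+2}$.
\item[(b)] There is $b_1\in(-1,-\frac12)$ such that $\Phi_b$ takes a negative value on $\R^5$ whenever $-1<b<b_1$.
\item[(c)] Let $c'>\pi^2/48$. For all large odd $r$, the function $\Phi_b$ takes a negative value on $\R^r$ whenever $b_1\leq b\leq-\frac12-\frac{c'}r$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:positive}
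Let $0<c<\pi^2/48$. For all large odd $r$, one has $\Phi_b>0$ on $\R^r$ whenever $-\frac12-\frac cr\leq b<-\frac12$.
\end{lemma}

\subsection{Proof of the main result}

Theorem \ref{th:odd} will first be deduced from the lemmas. Let $r$ be odd. For distinct $\lambda_j$, one has $\Phi_b(\lambda)>0$ when $b\geq0$, by (\ref{eq:Phi}) and (\ref{eq:Phi0}). The same holds for $-\frac12\leq b<0$ by Lemma \ref{lem:sum}, because the term $k=0$ is strictly positive. For large $r$, Lemma \ref{lem:positive} extends this down to $b=-\frac12-\frac cr$. The only other density in (\ref{eq:spectral}) is $D_0$, which is non-negative by (\ref{eq:sign}). Proposition \ref{prop:criterion}(b) now gives part (a).

Part (b) follows from Lemma \ref{lem:negative} and Proposition \ref{prop:criterion}(a). So does the inequality $s_*>s_0-1$ for odd $r\geq5$. Finally, given any odd $r$, apply Lemma \ref{lem:positive} to a large odd $r'\geq r$. By Lemma \ref{lem:negative}(a), $\Phi_b\geq0$ on $\R^r$ for $b\geq-\frac12-\frac c{r'}$. Then (\ref{eq:spectral}) shows that $s_*<s_0-\frac12$.

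\subsubsection{Proof of Lemma \ref{lem:sum}}

By continuity, the $\lambda_j$ may be assumed distinct. Cauchy's beta integral (\cite{dlmf}, 5.12.5) states that
$$
\int_{-\pi}^\pi e^{u\phi}\cos^{|b|}(\phi/2)\,d\phi=\frac{2^{1+b}\,\pi\,\Gamma(1-b)}{\Gamma(1-a+\ii u)\Gamma(1-a-\ii u)}.
$$
Together with the reflection formula for the Gamma function, it gives
$$
w(t)=C\,R_+(t)M(t),\qquad M(t)=\int_\R e^{t\phi}\psi(\phi)\,d\phi,
$$
where $C>0$ depends only on $b$ and $r$. The function $R_+$ has period $\ii$. The function $M$ is entire, and vanishes at $\lambda_j+\ii(a+n)$ for every integer $n<0$.

In (\ref{eq:three}), move the line $\R+\ii/2$ up to $\R+\ii(N+\frac12)$. For real $t$ and $y$, one has $|M(t+\ii y)|\leq M(t)=O(e^{r\pi|t|})$, and $M(t+\ii y)\to0$ as $y\to\infty$. On these lines, $R_+=O(e^{-2r\pi|t|})$. The shifted integral thus tends to zero as $N\to\infty$. The two other lines in (\ref{eq:three}) enclose the poles $\lambda_j+\ii a$. Therefore
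$$
\B[w]=2\pi\ii\sum_j\sum_{n\geq0}\Res_{\lambda_j+\ii(a+n)}w=2\pi\ii\,C\sum_j\big(\Res_{\lambda_j+\ii a}R_+\big)\sum_{n\in\mathbb Z}M(\lambda_j+\ii a+\ii n).
$$
By Stirling's formula, $M(t+\ii n)=O(|n|^{r(b-1)})$ for fixed complex $t$. Poisson summation applies, and gives $\sum_nM(t+\ii n)=2\pi Q(t)$, where $Q=\sum_kq_k$. The points $\lambda_j+\ii a$ are the only poles of $R_+$ in the strip $-\frac12\leq\operatorname{Im}t\leq0$. Hence
$$
\B[w]=2\pi C\Big(\int_{\R-\ii/2}-\int_\R\Big)R_+(t)Q(t)\,dt.
$$
Since $R_+(t-\ii/2)=(-1)^rR_-(t)$ and $q_k(t-\ii/2)=(-1)^kq_k(t)$, this is (\ref{eq:sum}).

\subsubsection{Proof of Lemma \ref{lem:negative}}

Stirling's formula gives two estimates, uniformly for $b$ in compact subsets of $(-1,0)$. On the three lines in (\ref{eq:three}),
\begin{equation}\label{eq:rough}
|g(u)|\asymp(1+|u|)^{b-1}e^{-\pi|\operatorname{Re}u|}.
\end{equation}
For large $u$ in the sector $|\arg u|\leq\pi/4$,
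\begin{equation}\label{eq:stirling}
g(u)=g(-u)=2\pi\,u^{b-1}e^{-\pi u}\big(1+O(1/|u|)\big).
\end{equation}
Consequently, $g(t\mp L)/g(L)\to e^{\pm\pi t}$ as $L\to+\infty$, and on the three lines this ratio is dominated by a constant times $(1+|t|)^2|e^{\pm\pi t}|$. Thus coordinates of $\lambda$ can be sent to $\pm\infty$ in $\B[w]$, each leaving a factor $e^{\pm\pi t}$, as long as the limiting integrand decays exponentially. Sending one coordinate in each direction proves (a).

For (b), take three coordinates equal to $0$ and send two to $+\infty$. The limit is
$$
\B[g^3e^{2\pi t}]=2\operatorname{Re}\int_\R\frac{|\Gamma(a+\frac12+\ii t)|^6}{(\frac12-a-\ii t)^3}\,e^{2\pi t}\,dt-\int_\R g(t)^3e^{2\pi t}\,dt.
$$
As $b\downarrow-1$, a small neighbourhood of $t=0$ makes a contribution to the first term which tends to $+\infty$. Everything else stays bounded. This proves (b).

For (c), write $r=2N+3$ and $b=-\frac12-\varepsilon$. All estimates will be uniform for $b\in[b_1,-\frac12]$. Put
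$$
n=\lfloor\sqrt N\rfloor,\qquad L=(1-b)(N+n)/\pi.
$$
Take two coordinates equal to $0$, take $n$ equal to $L/2$ and $N-n$ equal to $L$, and send the remaining $N+1$ to $-\infty$. Denote the $N$ positive coordinates by $L_j$. It is enough to show that $\B[g^2f]>0$, where
$$
f(t)=e^{-\pi t}\prod_{j=1}^Nf_j(t),\qquad f_j(t)=e^{-\pi t}\,\frac{g(t-L_j)}{g(L_j)}.
$$

The first claim is that, on the three lines, with $x=\operatorname{Re}t$ and $N$ large,
\begin{equation}\label{eq:fbound}
|f(t)|\leq Ce^{3\pi|x|/2}.
\end{equation}
For $x\leq0$, (\ref{eq:stirling}) gives $|f_j|\leq1+O(1/N)$, which is sufficient. For $x\geq0$, (\ref{eq:rough}) gives
$$
|f_j(t)|\leq CL^2e^{-2\pi\max(x-L_j,\,0)}.
$$
If $x\geq3L/4$, the product of the $f_j$ is then at most $(CL^2)^Ne^{-\pi nL/2}\leq1$. This is the purpose of the coordinates at $L/2$. If $0\leq x\leq3L/4$, then by (\ref{eq:stirling}) the factors with $L_j=L$ have product at most $C(1-x/L)^{-\pi L}\leq Ce^{2\pi x}$. The other $n$ factors have product at most $Ce^{Cnx/L}$ for $x\leq L/4$, and at most $(CL^2)^n$ for $x\geq L/4$. Both bounds are at most $Ce^{\pi x/2}$ in their ranges. This proves (\ref{eq:fbound}).

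On the complex disc $|t|\leq L/4$, formula (\ref{eq:stirling}) shows that $\log f(t)$ differs from $-\pi t-(1-b)\sum_j\log(1-t/L_j)$ by a uniformly bounded holomorphic function vanishing at $0$. The choice of $L$ makes $(1-b)\sum_j1/L_j=\pi$. By Cauchy's estimates,
$$
\log f(t)=\theta_1t+\theta_2t^2+O\Big(\frac{|t|^3}{r^2}\Big),\qquad\theta_1=O\Big(\frac1r\Big),\qquad\theta_2=\frac{\pi^2+o(1)}{(1-b)\,r}.
$$
Use this for $|t|\leq r^{1/10}$, and use (\ref{eq:rough}) and (\ref{eq:fbound}) elsewhere. Since $\B[tg^2]=0$ by symmetry,
$$
\B[g^2f]=\B[g^2]+\theta_2\,\B[t^2g^2]+O(r^{-2}).
$$
Barnes' first lemma (\cite{dlmf}, 5.13.3) gives $\B[g^2]=2\pi\Gamma(b)^4/\Gamma(2b)$. Apply (\ref{eq:contiguous}) with $p(z)=z^2$, using the polynomial $z+\frac12$ in the first identity and $z-\frac12$ in the second. After continuation in $b$, their difference reads $a^2\B[g^2]=(2b+1)\B[t^2g^2]$. Hence
$$
\B[g^2f]=\frac{\pi|b|^3\,\Gamma(b)^4}{\Gamma(2b+2)}\left(\frac{8\varepsilon}{b^2}-\frac{\pi^2+o(1)}{(1-b)\,r}\right).
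$$
As $\varepsilon\to0$, the bracket equals $(32+o(1))\varepsilon-(\frac23\pi^2+o(1))/r$. It is therefore positive for all $\varepsilon\geq c'/r$, once $r$ is large. This proves (c).

\subsubsection{Proof of Lemma \ref{lem:positive}}

Write $b=-\frac12-\varepsilon$, so that $0<\gamma=\sin\pi\varepsilon\leq\pi c/r$. Assume that $\lambda_1\leq\cdots\leq\lambda_r$. The constants $C$ and the terms $o(1)$, for $r\to\infty$, are uniform in all other variables.

For real $t$, let $\xi_1,\ldots,\xi_r$ be independent under $\PP_t$, with densities on $(-\pi,\pi)$ proportional to $e^{(t-\lambda_j)\phi}\cos^{|b|}(\phi/2)$. They increase stochastically with $t$. Their sum $S$ has density proportional to $e^{t\phi}\psi(\phi)$, a function whose value at $2\pi k$ is $q_k(t)$.

Three standard facts about log-concave densities on $\R$ will be used (\cite{lv}, Section 5). They are closed under convolution, so $\psi$ is log-concave. Their supremum is at most the reciprocal of their standard deviation. Their fourth moment is at most an absolute constant times the square of their second moment.

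Let $\zeta_j$ be the distance from $\xi_j$ to $\pi$ if $\lambda_j\leq t$, and to $-\pi$ otherwise. As $|t-\lambda_j|\to\infty$, a change of scale shows that $|t-\lambda_j|\zeta_j$ converges, with its moments, to a Gamma variable of shape $1+|b|$. In particular,
\begin{equation}\label{eq:gamma}
\Var_t\xi_j\asymp\frac1{1+(t-\lambda_j)^2},\qquad\frac{\Var_t\zeta_j}{(\E_t\zeta_j)^2}\longrightarrow\frac23\quad\text{as }|t-\lambda_j|\to\infty,\ r\to\infty.
\end{equation}

Let $Q_0$ and $Q_1$ be the sums of the $q_k$ over even and odd $k$, respectively. Define $Y$ by $e^{2Y}=R_-/R_+$. Since $r$ is odd, Lemma \ref{lem:sum} says that $\Phi_b(\lambda)$ is a positive multiple of
\begin{equation}\label{eq:target}
\int_\R(R_++R_-)\,(Q_0-Q_1\tanh Y)\,dt.
\end{equation}
With $\Sigma(t)=\sum_j\sech2\pi(t-\lambda_j)$, one has
\begin{equation}\label{eq:Y}
0\leq Y\leq(1+o(1))\,\gamma\,\Sigma\leq1,\qquad\Sigma(t)\leq C\Var_tS.
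\end{equation}
The bound $1$ follows from $\Sigma\leq r$ and $\pi^3/48<1$.

For each odd $k$ with $|k|<r/2$, put
$$
\Lambda_k(t)=\frac{q_{k+1}(t)+q_{k-1}(t)}{q_k(t)},\qquad I_k=\{\Lambda_k<\delta\},\qquad J_k=\{\Lambda_k<\tfrac12\},\qquad\delta=r^{-1/2}.
$$
The function $\Lambda_k$ has the form $A_+e^{2\pi t}+A_-e^{-2\pi t}$, with $A_\pm\geq0$ not both zero. Thus $I_k\subset J_k$ are intervals, possibly empty or unbounded, and $|\Lambda_k'|\leq2\pi\Lambda_k$. On $J_k$, the log-concave sequence $(q_n(t))_n$ has its unique maximum at $n=k$, so the $J_k$ are disjoint. It will be shown that the integrand of (\ref{eq:target}) is positive outside the $I_k$, and that its integral over each non-empty $J_k$ is positive.

\medskip\noindent\emph{Step 1: outside the intervals $I_k$.} Here $Q_1\leq2Q_0/\delta$, so the integrand is positive if $Y<\delta/2$. If $Y\geq\delta/2$, then (\ref{eq:Y}) gives $\Var_tS\geq\sqrt r/C$. The density of $S$ is then unimodal with supremum $o(1)$, so all its Riemann sums of step $4\pi$ equal $1+o(1)$. Therefore $Q_0/Q_1=1+o(1)>\tanh1$, and the integrand is again positive.

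\medskip\noindent\emph{Step 2: each $I_k$ contains at most two of the $\lambda_j$.} Fix $k$, drop it from the notation $\Lambda,I,J$, and write $I=(\alpha,\alpha')$. By log-concavity, the ratio $\psi(\phi+2\pi)/\psi(\phi)$ is non-increasing. It follows that
\begin{equation}\label{eq:tail}
\PP_t\big(|S-2\pi k|\geq2\pi n\big)\leq\Lambda(t)^n,\qquad n=1,2,\ldots
\end{equation}
In particular, $\Var_tS\leq C$ and $\Sigma\leq C$ on $J$.

Suppose that three of the $\lambda_j$, counted with multiplicity, lie in $I$. Let $t'$ be the smallest and $t''$ the largest. Let $m$ be a median, under $\PP_{t'}$, of the sum of the other $r-3$ variables. Under $\PP_{t'}$, each of the three chosen variables is below $-2\pi/3$ with probability at least $1/C$. Under $\PP_{t''}$, each is above $2\pi/3$ with probability at least $1/C$. By independence and stochastic monotonicity,
$$
\PP_{t'}(S\leq m-2\pi)\geq1/C,\qquad\PP_{t''}(S\geq m+2\pi)\geq1/C.
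$$
One of these inequalities contradicts (\ref{eq:tail}), according to whether $m\leq2\pi k$ or $m\geq2\pi k$.

\medskip\noindent\emph{Step 3: reduction to a pair of coordinates.} Let $\Sigma_0$ be the part of $\Sigma$ coming from the $\lambda_j$ in $I$. For $t\in I$, the coordinates $\lambda_j\geq\alpha'$ contribute at most
$$
2e^{-2\pi(\alpha'-t)}\,\Sigma(\alpha')\leq C\Lambda(t)/\delta
$$
to $\Sigma(t)$. The same holds for the coordinates $\lambda_j\leq\alpha$. On $J\setminus I$, one has $\Sigma\leq C\leq C\Lambda/\delta$. Thus
\begin{equation}\label{eq:outer}
\Sigma-1_I\Sigma_0\leq C\Lambda/\delta\qquad\text{on }J.
\end{equation}
Also $Q_0\geq q_k\Lambda$. On $J$, every odd term other than $q_k$ is at most its neighbour in the direction of $k$, so $Q_1\leq q_k+Q_0$. Since $\gamma/\delta\to0$, it follows that
$$
Q_0-Q_1\tanh Y\geq q_k\big((1-o(1))\Lambda-(1+o(1))\,\gamma\,1_I\Sigma_0\big)\qquad\text{on }J.
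$$
Put $l=(r+k)/2$. On $J$, the weight $q_k(R_++R_-)$ equals a positive constant times $(1+o(1))\chi$, where
$$
\chi(t)=\prod_{j\leq l}\frac1{1+e^{-4\pi(t-\lambda_j)}}\ \prod_{j>l}\frac1{1+e^{4\pi(t-\lambda_j)}}.
$$
It is therefore enough to prove, for some fixed $\eta>0$, that
\begin{equation}\label{eq:goal}
\int_J\chi\Lambda\,dt\geq(1+\eta)\,\gamma\int_I\chi\Sigma_0\,dt.
\end{equation}
This is trivial if $I$ is empty.

Suppose that $\lambda_{l+1}\geq\alpha'$. The interval $[\alpha',\alpha'+1]$ lies in $J$, and $\Lambda\geq\delta$ there. The first product in $\chi$ is increasing, and the second is at least $\exp(-e^{4\pi}\Sigma(\alpha'))\geq1/C$ on this interval. So the left-hand side of (\ref{eq:goal}) is at least $(\delta/C)\sup_I\chi$. By Step 2, the right-hand side is at most $C\gamma\sup_I\chi$, and (\ref{eq:goal}) holds. The case $\lambda_l\leq\alpha$ is symmetric.

In the remaining case, the coordinates in $I$ are exactly $\lambda_l$ and $\lambda_{l+1}$. After a translation, they equal $-\nu$ and $\nu$, with $\nu\geq0$. Their two factors in $\chi$ have the product
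$$
\chi_0(t)=\frac{e^{4\pi\nu}}{4\,(\sinh^22\pi t+\cosh^22\pi\nu)}.
$$
By (\ref{eq:outer}), $e^{-C\Lambda/\delta}\chi_0\leq\chi\leq\chi_0$ on $I$. Put
$$
A=(A_++A_-)\cosh2\pi\nu=\tfrac12\big(\Lambda(\nu)+\Lambda(-\nu)\big).
$$
The substitution $v=\sinh2\pi t$ gives
\begin{equation}\label{eq:exact}
\int_\R\chi_0\Sigma_0\,dt=\frac{e^{4\pi\nu}}{8\cosh^22\pi\nu}\in\Big[\frac18,\frac12\Big],\qquad\int_\R\chi_0\Lambda\,dt=A\int_\R\chi_0\Sigma_0\,dt.
\end{equation}
The points within distance $1$ of $\pm\nu$ lie in $J$ and satisfy $\chi\geq\exp(-e^{4\pi}\Sigma(\pm\nu))\geq1/C$. Hence the left-hand side of (\ref{eq:goal}) is at least $A/C$. This settles the case $A\geq r^{-3/4}$.

Assume now that $A<r^{-3/4}$. For $|t|\leq\nu+(\log r)/(16\pi)$, one has $\Lambda\leq2r^{-5/8}=o(\delta)$, so $t\in I$ and $\chi=(1-o(1))\chi_0$. For larger $|t|$, one has $\chi_0\Lambda\leq2Ae^{-2\pi(|t|-\nu)}$, whose integral over that region is $o(A)$. In view of (\ref{eq:exact}) and $\gamma\leq\pi c/r$, inequality (\ref{eq:goal}) will follow from
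\begin{equation}\label{eq:A}
A\geq(1-o(1))\,\frac{\pi^3}{48\,r}.
\end{equation}

\medskip\noindent\emph{Step 4: proof of (\ref{eq:A}).} Work under $\PP_0$, and put $\Theta=2\pi k-\sum_{j\neq l,l+1}\xi_j$. Let $\psi_0$ be the convolution of the two functions $e^{\pm\nu\phi}\cos^{|b|}(\phi/2)1_{|\phi|<\pi}$. Then
$$
A_++A_-=\frac{\E\,[\psi_0(\Theta+2\pi)+\psi_0(\Theta-2\pi)]}{\E\,\psi_0(\Theta)}.
$$
The function $\psi_0$ is even and log-concave. Since $2|b|\geq1$,
$$
\psi_0\leq\psi_0(0)=\int_{-\pi}^\pi\cos^{2|b|}(\phi/2)\cosh(2\nu\phi)\,d\phi\leq4\cosh2\pi\nu.
$$
For $0\leq\theta\leq2\pi$, symmetrising the convolution integral and using $\cosh\geq1$ gives
$$
\psi_0(2\pi-\theta)\geq H(\theta):=\int_0^\theta\Big(\sin\frac x2\,\sin\frac{\theta-x}2\Big)^{|b|}dx.
$$
Consequently,
\begin{equation}\label{eq:AH}
4A\geq\E\big[H(|\Theta|)\,;\,|\Theta|\leq2\pi\big].
\end{equation}
The function $H$ is bounded away from zero on compact subsets of $(0,2\pi]$. Euler's beta integral gives $H(\theta)=(\frac\pi{16}+o(1))\,\theta^{2+2\varepsilon}$ as $\theta\to0$ and $r\to\infty$.

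The variable $\xi_l+\xi_{l+1}$ is symmetric and independent of $\Theta$. So (\ref{eq:tail}) implies $\PP_0(|\Theta|\geq2\pi)\leq2\Lambda(0)\leq2A$. Since $A\to0$, this and (\ref{eq:AH}) show that $\Theta\to0$ in probability. As $\Theta$ is log-concave, the bound on its density forces $\Var\Theta\to0$, and then $\E\Theta\to0$. By (\ref{eq:gamma}), $|\lambda_j|\to\infty$ uniformly for $j\neq l,l+1$. Now
$$
\Theta=\pi k+\sum_{j<l}\zeta_j-\sum_{j>l+1}\zeta_j,
$$
and $k\neq0$ because $k$ is odd. If $k\geq1$, the last sum has fewer than $r/2$ terms and expectation at least $\pi-o(1)$. If $k\leq-1$, the same is true of the first sum. By (\ref{eq:gamma}) and the Cauchy--Schwarz inequality,
$$
\tau^2:=\E\Theta^2\geq\sum_{j\neq l,l+1}\Var\zeta_j\geq(1-o(1))\,\frac23\cdot\frac{\pi^2}{r/2}=(1-o(1))\,\frac{4\pi^2}{3r}.
$$
Note that $\tau\to0$. On the event $1/r\leq|\Theta|\leq\sqrt\tau$, one has $H(|\Theta|)\geq(\frac\pi{16}-o(1))\Theta^2$, because $r^{-2\varepsilon}\to1$. The complement of this event contributes at most
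$$
r^{-2}+\E\Theta^4/\tau\leq r^{-2}+C\tau^3=o(\tau^2)
$$
to $\E\Theta^2$. Thus (\ref{eq:AH}) gives $A\geq(1-o(1))\pi\tau^2/64$, which implies (\ref{eq:A}). This completes the proof of Lemma \ref{lem:positive}.

\section{Matrices of size three}\label{sec:three}

\subsection{Statement of the main result}

By Theorem \ref{th:odd}, part of the gap $(s_0-d,s_0)$ survives for every odd $r\geq5$. For $r=3$, where $s_0=2d$, the gap disappears.

\begin{theorem}\label{th:three}
Let $r=3$ and $\beta\in\{2,4,8\}$. The kernel $\K_s$ is positive-definite on $X$ if and only if $s=0$ or $s\geq\beta/2$. It is $C_0$-universal if and only if $s>\beta/2$.
\end{theorem}

For octonions, the proof has to reach $b=-4$, far outside the range of Lemma \ref{lem:sum}. A recurrence in $b$ will be used instead.

\begin{lemma}\label{lem:three}
Let $r=3$.
\begin{itemize}
\item[(a)] If the $\lambda_j$ are distinct, then $0<\Phi_b(\lambda)<\infty$ for every real $b$.
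\item[(b)] If $b\in(-d,0)$ is not an integer, then $D_n\geq0$ for $0\leq n<-b$.
\end{itemize}
\end{lemma}

The lower bound in Theorem \ref{th:three} is a special case of the following one.

\begin{proposition}\label{prop:lower}
If $r$ is odd and $\K_s$ is positive-definite on $X$, then $s\in\mathcal W_{r-1}$.
\end{proposition}

\subsection{Proof of the main result}

Lemma \ref{lem:three} and Proposition \ref{prop:criterion}(b) show that $\K_s$ is positive-definite and universal for $s>d$. It is positive-definite for $s=0$ and $s=d$ by (\ref{eq:wallach}). Proposition \ref{prop:lower} excludes all other exponents. The constant kernel $\K_0$ is not universal, so only the universality of $\K_d$ remains to be decided.

The function $\Delta^{-d}$ is the Laplace transform of a positive measure on matrices $\xi$ of rank one (\cite{fk}, Chapter VII). For such $\xi$ and $n=0,1,\ldots$, the function $x\mapsto\operatorname{tr}(x\xi)^n$ is a multiple of a $K$-translate of $\Delta_{(n,0,0)}$. It is therefore a joint eigenfunction of the invariant differential operators of $X$, with a parameter satisfying $(\lambda_2-\lambda_3)^2=-d^2$. By the Harish-Chandra isomorphism (\cite{helgason}, Chapter II), there is a non-zero invariant operator $\mathcal D$ with eigenvalues $\prod_{j<k}((\lambda_j-\lambda_k)^2+d^2)$. It annihilates all these functions, hence $e^{-\operatorname{tr}(x\xi)}$, and hence every $\K_d(\cdot,y)$.

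Choose a test function $h$ whose image under the transpose of $\mathcal D$ is non-zero. The real or imaginary part of this image is the density of a measure which violates (\ref{eq:ispd}). Thus $\K_d$ is not universal.

\subsubsection{Proof of Lemma \ref{lem:three}}

For (a), assume $\lambda_1+\lambda_2+\lambda_3=0$. Then $p(z)=z^3+Pz+\ii T$, where $P=\frac12\sum_j\lambda_j^2$ and $T=\lambda_1\lambda_2\lambda_3$. Since the $\lambda_j$ are real and distinct, $4P^3>27T^2$. Put
$$
v_b=\frac{b^2+4P}{12},\qquad\ell_b=\frac23(b^2+P),\qquad k_b=\frac{v_b+v_{b+1}}2+\frac12\Big(b+\frac12\Big)^2.
$$
For all real $b$, these satisfy
\begin{equation}\label{eq:coefficients}
\ell_b\sqrt{v_b}>|T|,\qquad k_b\geq\sqrt{v_bv_{b+1}}.
\end{equation}
For $b>0$, the difference and the sum of the identities (\ref{eq:contiguous}) are
\begin{align*}
3\,\langle(z^2+v_b)f\rangle_b&=\langle f(z-\tfrac12)+f(z+\tfrac12)\rangle_{b+1},\\
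2\,\big\langle\big(z(z^2+v_b)+\ell_bz+\ii T\big)f\big\rangle_b&=b\,\langle f(z-\tfrac12)-f(z+\tfrac12)\rangle_{b+1}.
\end{align*}
Recall that $\Phi_b=\langle1\rangle_b$, and let $\Psi_b=\langle\ii z\rangle_b$, which is real. Take $f=1,z,z^2$ in the first identity and $f=1,z$ in the second. This gives
\begin{align*}
\langle-z^2\rangle_b&=v_b\Phi_b-\tfrac23\Phi_{b+1},\\
T\Phi_b-\ell_b\Psi_b&=\tfrac23\Psi_{b+1},\\
\ell_bv_b\Phi_b-T\Psi_b&=\tfrac23k_b\Phi_{b+1}+\tfrac49\Phi_{b+2}.
\end{align*}
The last two equations combine into
\begin{equation}\label{eq:recurrence}
\big(\ell_b\sqrt{v_b}\pm T\big)\big(\sqrt{v_b}\,\Phi_b\mp\Psi_b\big)=\tfrac23\big(k_b\Phi_{b+1}\pm\sqrt{v_b}\,\Psi_{b+1}\big)+\tfrac49\Phi_{b+2}.
\end{equation}
By (\ref{eq:coefficients}), this continues $\Phi_b$ and $\Psi_b$ analytically, without poles, to all real $b$. Now consider the inequality
\begin{equation}\label{eq:cone}
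\sqrt{v_b}\,\Phi_b>|\Psi_b|.
\end{equation}
For $b>0$, the weight $w$ is positive, so the Cauchy--Schwarz inequality gives $\Psi_b^2\leq\Phi_b\langle-z^2\rangle_b<v_b\Phi_b^2$. If (\ref{eq:cone}) holds at $b+1$ and $b+2$, then it holds at $b$, by (\ref{eq:coefficients}) and (\ref{eq:recurrence}). By induction it holds for all real $b$, which proves (a).

For (b), put $\alpha=(b-n)/2$, and write $(x)_m=x(x+1)\cdots(x+m-1)$. By (\ref{eq:Dn}) and (\ref{eq:sign}), $D_n(u)$ is a non-negative multiple of
$$
\sum_{m=0}^n\binom nm(b)_m\,(b)_{n-m}\,(\alpha+\ii u)_m\,(\alpha-\ii u)_{n-m}.
$$
This is an even polynomial in $u$, of degree at most $n\leq3$. Both $b$ and $\alpha$ are less than $-n$. At $u=0$, each summand is thus a binomial coefficient times $2n$ negative numbers, so the constant term is positive. The coefficient of $u^2$ is $-2b$ for $n=2$, and $-12\,b(b+1)(\alpha+1)$ for $n=3$. Both are positive.

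\subsubsection{Proof of Proposition \ref{prop:lower}}

Let $V$ be the space of self-adjoint matrices, and $e_1,\ldots,e_r$ the diagonal matrix units. On the tube $\Omega+\ii V$, take the branch of $\log\Delta$ which is real on $\Omega$. Its zero set $Z$ is a complex manifold, containing $X$ as a totally real submanifold of maximal dimension.

By the spectral theorem, each point of the tube is a positive multiple of a $G$-translate of some $\sum_j\exp(\ii\phi_j)e_j$ with $|\phi_j|<\pi/2$. It belongs to $Z$ exactly when the multiple is $1$ and $\sum_j\phi_j=0$. Hence $Z$ is connected.

A standard continuation argument now shows that $\Delta(z+\bar w)^{-s}$ is positive-definite on $Z$. Its matrix of derivatives at $(e,e)$ can be computed along $X$, so it is positive-semidefinite. Near $e$, the kernel therefore equals $\langle h(z),h(w)\rangle$ for a holomorphic map $h$ into a Hilbert space. By Cauchy's estimates for the kernel, the Taylor series of such a map converges on any coordinate polydisc centred at its base point. So $h$ continues along every path in $Z$, and the identity with the kernel persists.

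Let $\Omega'$ and $\Delta'$ be the cone and the determinant of the upper left block of size $r-1$. Since $r-1$ is even, the matrix $\iota=e_1-e_2+\cdots+e_{r-2}-e_{r-1}$ has equally many eigenvalues $1$ and $-1$. Thus, for $x$ in the tube over $\Omega'$, one has $\log\Delta'(\ii\iota+\eta x)\to0$ as $\eta\downarrow0$. For small $\eta$, the matrix
$$
z_\eta(x)=\ii\iota+\eta x+\Delta'(\ii\iota+\eta x)^{-1}e_r
$$
then belongs to $Z$. Moreover,
$$
(2\eta^{r-1})^s\,\Delta\big(z_\eta(x)+\overline{z_\eta(y)}\big)^{-s}\longrightarrow\Delta'(x+\bar y)^{-s}.
$$
The limit is a positive-definite kernel on the tube over $\Omega'$. By (\ref{eq:wallach}), $s\in\mathcal W_{r-1}$.

\section{Examples and applications}\label{sec:examples}

\subsection{Size three}

For $r=3$, expanding the determinant gives the closed form
$$
\K_s(x,y)=\big(2+\operatorname{tr}(x^{-1}y)+\operatorname{tr}(y^{-1}x)\big)^{-s},
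$$
with products and traces taken in the Jordan algebra $V$. Theorem \ref{th:three} compares with the earlier ranges as follows.
\begin{center}
\begin{tabular}{lccc}
$X$ & range in~\cite{said} & half-line of $\mathcal W_3$ & exact range of universality\\ \hline
$SL(3,\C)/SU(3)$ & $s>4$ & $s\geq2$ & $s>1$\\
$SL(3,\mathbb H)/Sp(3)$ & $s>8$ & $s\geq4$ & $s>2$\\
$E_{6(-26)}/F_4$ & $s>16$ & $s\geq8$ & $s>4$
\end{tabular}
\end{center}

\subsection{Larger sizes}

For complex matrices of large odd size $r$, Theorem \ref{th:odd} and Proposition \ref{prop:lower} decide positive-definiteness for every exponent outside a window of width $o(1/r)$ around
$$
r-\frac32-\frac{\pi^2}{48\,r}.
$$
Above this window, $\K_s$ is positive-definite and universal. Below it, $\K_s$ is positive-definite only for $s=0,1,\ldots,r-2$.

For even $r$, there is no correction term. Lemma \ref{lem:sum} and Theorem \ref{th:spectral} give positive-definiteness for $b\geq-\frac12$. On the other hand, $\Phi_b(0,0)=\Gamma(b)^3/\Gamma(2b)<0$ for $-1<b<-\frac12$, and Lemma \ref{lem:negative}(a) carries this to every even size. Hence $s_*=s_0-\frac12$.

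Two questions are left open. The first is the exact value of $s_*$ for a given odd $r\geq5$. The second is whether, for quaternion matrices of size $r\geq4$, any exponent in $(s_0-2,s_0-1]$ gives a positive-definite kernel. The answer to the second question does not affect $s_*$.

\end{document}
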